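# When Is the Wasserstein Distributionally Robust Linear Estimator Minimax? An Exact Criterion and a Dimension-Free Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study minimax mean square error estimation in the linear measurement model when the independent parameter and noise range over two Wasserstein balls with Gaussian centers. Ding, Song, Niu, Cao and Shi characterized when this problem has a saddle point. When it has none, they proposed the best linear estimator, whose quality relative to nonlinear estimators remained open. For positive definite nominal covariances, we give a necessary and sufficient condition for this estimator to be minimax among all estimators. When the condition fails, an explicit soft-thresholding correction is strictly better. Outside the saddle point region, the condition holds on at most finitely many curves in the plane of radii. For arbitrary dimensions, radii and positive semidefinite nominal covariances, we prove that the linear estimator is within a factor $16/11$ of the minimax risk. The factor improves to $8/7$ for diagonal models, scalar parameters and scalar observations.

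## 1 Introduction

Distributionally robust estimation minimizes the largest risk over a family of plausible distributions. If the family is one Wasserstein ball around a Gaussian joint distribution, an affine estimator is minimax [1]. Nguyen et al. [2] introduced the structured model in which the parameter and the noise are independent and lie in separate balls, and derived a convex program for its equilibrium.

Independence makes this family nonconvex, and Ding et al. [3] showed that an equilibrium need not exist. Their main theorem [3, Theorem 3.6] characterizes the existence of a saddle point by a matrix inequality. They also bracket the minimax risk $v$ between two semidefinite programming (SDP) values,
$$\underline v\le v\le\bar v,$$
where $\underline v$ is the maximin value and $\bar v$ is the worst-case risk of the best affine estimator. A saddle point exists precisely when the bracket closes. Otherwise their results do not decide whether $v=\bar v$. Comparison with $\underline v$ gives $\bar v\le2v$, and it cannot give a smaller constant (Section 5.2).

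Related questions arise in linear-quadratic control. Affine policies are optimal when the cross second moments of the noise terms vanish [4], and when one ball constrains the whole noise trajectory [5]. Fiechtner and Blanchet [6] give an example with a common unknown noise law in which a small nonlinear perturbation beats every affine policy. For a deterministic signal in known Gaussian noise, linear estimators are within a factor $5/4$ of minimax on hyperrectangles [7], and within a logarithmic factor on intersections of ellipsoids [8]. These results do not cover the present model.

Our contributions are as follows.

- We characterize the equality $v=\bar v$, whether or not a saddle point exists. It holds if and only if the least favorable shift of the means is invisible in the observation. Otherwise we exhibit a strictly better nonlinear estimator (Theorem 3.3).
- We locate all radii at which $v=\bar v$ although no saddle point exists. They form finitely many curves, and there are none if the observation matrix has a nontrivial null space (Theorem 3.4). Off these curves, the condition of [3] is therefore also necessary for any affine estimator to be minimax.
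- We prove $\bar v\le\frac{16}{11}v$ in general, and $\bar v\le\frac87v$ for a class that includes white nominal covariances with any observation matrix (Theorem 4.4).

Section 2 states the problem. Section 3 treats exact optimality and Section 4 treats approximate optimality. Section 5 gives examples, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $H^\dagger$ for the pseudo-inverse, $\succeq$ for the semidefinite order and $W_2$ for the type-2 Wasserstein distance. Subscripts $x$ and $w$ denote blocks with respect to $\mathbb R^n\times\mathbb R^m$. The symbol $\Sigma$ always denotes a block diagonal matrix $\operatorname{diag}(\Sigma_x,\Sigma_w)\succeq0$. For $\gamma=(\gamma_x,\gamma_w)$, let $D_\gamma=\operatorname{diag}(\gamma_xI_n,\gamma_wI_m)$.

## 2 Problem Formulation

Let $y=Hx+w$, where $x\in\mathbb R^n$ and $w\in\mathbb R^m$ are independent. We exclude the trivial case $H=0$ and put $\sigma=\lambda_{\min}(H^\top H)^{1/2}$. After a translation, the nominal means are zero. The ambiguity set is
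$$\mathbb B=\{P_x\times P_w:\ W_2(P_x,\mathcal N(0,\hat\Sigma_x))\le\rho_x,\ W_2(P_w,\mathcal N(0,\hat\Sigma_w))\le\rho_w\}.$$
With $\operatorname{mse}(f,P)=\mathbb E_P\|x-f(y)\|^2$, the problem is
$$v=\inf_f\sup_{P\in\mathbb B}\operatorname{mse}(f,P),\tag{WDRE}$$
where $f$ ranges over all Borel maps. Let $\underline v$ be the value with the infimum and supremum exchanged, and let $\bar v$ be the value with $f$ restricted to affine maps. We use the two assumptions of [3].

**Assumption 1.** $\rho_x,\rho_w>0$ and $\hat\Sigma=\operatorname{diag}(\hat\Sigma_x,\hat\Sigma_w)\succeq0$.

**Assumption 2.** $\rho_x,\rho_w>0$ and $\hat\Sigma\succ0$.

Write $\xi=(x,w)$ and, for a gain $A\in\mathbb R^{n\times m}$,
$$K=I_n-AH,\qquad E_A=[K\ \ {-A}],\qquad F=[H\ \ I_m],\qquad Z=\begin{bmatrix}I_n\\-H\end{bmatrix}.$$
Then $y=F\xi$, $x-Ay=E_A\xi$, $\operatorname{Null}(F)=\operatorname{Range}(Z)$ and $E_AZ=I_n$. For $\Gamma\succeq0$, the minimum mean square error under $\mathcal N(0,\Gamma)$ is
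$$\ell(\Gamma)=\min_A\operatorname{Tr}(E_A\Gamma E_A^\top).$$
This function is concave, monotone and homogeneous. The minimizers are the solutions of the normal equation $E_A\Gamma F^\top=0$. If $F\Gamma F^\top\succ0$, the minimizer is unique, and we denote it by $A(\Gamma)$.

Let $d_x(\Sigma_x)=W_2^2(\mathcal N(0,\Sigma_x),\mathcal N(0,\hat\Sigma_x))$, and define $d_w$ likewise. These functions are convex and continuous. A distribution with mean $\mu_x$ and covariance $\Sigma_x$ has squared distance at least $\|\mu_x\|^2+d_x(\Sigma_x)$ from the nominal one, with equality if it is Gaussian [9], [2, Section 2]. We also use
$$d_x(\Sigma_x)\ge\Big(\sqrt{\operatorname{Tr}\Sigma_x}-\sqrt{\operatorname{Tr}\hat\Sigma_x}\Big)^2,\tag{1}$$
$$W_2^2\big(\operatorname{Law}(x_0+x_1),\mathcal N(0,\hat\Sigma_x)\big)\le d_x(\Sigma_x)+\mathbb E\|x_1\|^2,\tag{2}$$
where $x_0\sim\mathcal N(0,\Sigma_x)$ and $x_1$ is independent of $x_0$. The first is the triangle inequality. For the second, take $x_1$ independent of an optimal coupling for $x_0$. Both also hold for $w$.

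Let $\mathcal C$ be the compact convex set of pairs $(\Sigma,S)$ with $S\succeq0$ and
$$d_x(\Sigma_x)+\operatorname{Tr}S_{xx}\le\rho_x^2,\qquad d_w(\Sigma_w)+\operatorname{Tr}S_{ww}\le\rho_w^2.\tag{3}$$
The matrix $S$ represents the second moment of a shift of the means. The next lemma collects results of [3], with a short proof for completeness.

**Lemma 2.1** ([3, Lemma 3.2 and Theorems 3.3, 4.1, 4.2]). *Suppose that Assumption 1 holds.*

*(i) $\underline v=\max\{\ell(\Sigma):(\Sigma,0)\in\mathcal C\}$.*

*(ii) The worst-case risk of $y\mapsto Ay$ is $\max_{\mathcal C}\operatorname{Tr}(E_A(\Sigma+S)E_A^\top)$, and*
$$\bar v=\min_A\max_{(\Sigma,S)\in\mathcal C}\operatorname{Tr}(E_A(\Sigma+S)E_A^\top)=\max_{(\Sigma,S)\in\mathcal C}\ell(\Sigma+S).\tag{4}$$

*(iii) Under Assumption 2, (WDRE) has a saddle point if and only if $\underline v=\bar v$.*

**Proof.** (i) Replacing $P$ by the centered Gaussian with the same covariance preserves feasibility and does not decrease the minimum mean square error.

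(ii) If $P\in\mathbb B$ has mean $\mu$ and covariance $\Sigma$, then $(\Sigma,\mu\mu^\top)\in\mathcal C$. This gives one inequality for the worst-case risk.

The other is a rank-one reduction; see [10]. Let $S\ne0$, $a=\operatorname{Tr}S_{xx}$ and $b=\operatorname{Tr}S_{ww}$. Factor $S=LL^\top$ so that $L^\top\operatorname{diag}(bI,-aI)L$ is diagonal. For every sign vector $\epsilon$, the vector $\nu=L\epsilon$ satisfies $b\|\nu_x\|^2=a\|\nu_w\|^2$. Averaging over $\epsilon$ shows that a multiple $\mu$ of some such $\nu$ has $\|\mu_x\|^2=a$, $\|\mu_w\|^2=b$ and $\|E_A\mu\|^2\ge\operatorname{Tr}(E_ASE_A^\top)$. Take $P=\mathcal N(\mu,\Sigma)$.

An intercept cannot help, by symmetry and convexity. Sion's minimax theorem now gives (4). The minimum is attained because $\mathcal C$ contains a point with $\Sigma_w\succ0$.

(iii) If the values agree, the optimizers in (i) and (ii) form a saddle point. Conversely, the maximum in (i) is attained at some $\Sigma\succ0$ [2, Theorem 3.1]. A saddle point estimator must be Bayes for $\mathcal N(0,\Sigma)$, so it equals $A(\Sigma)y$ Lebesgue almost everywhere. Thus $A(\Sigma)y$ has risk at most $\underline v$ under all nondegenerate Gaussians in $\mathbb B$. By continuity in the first two moments, the same holds on all of $\mathbb B$. ∎

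## 3 The Exact Optimality of the Robust Linear Estimator for (WDRE)

Assumption 2 holds throughout this section. Let $A^*$ and $(\Sigma^*,S^*)$ solve the outer minimization and the last maximization in (4), and put $f^*(y)=A^*y$. We first describe these solutions. We then decide when $f^*$ is minimax, and finally determine the radii at which this happens.

### 3.1 The Structure of the Optimal Linear Solution

For a gain $A$ and multipliers $\gamma$, define
$$M=D_\gamma-E_A^\top E_A,\qquad\Delta=\operatorname{diag}(\gamma_xI-K^\top K,\ \gamma_wI-A^\top A),$$
$$\Phi(A,\gamma)=\sup_\Sigma\{\operatorname{Tr}(E_A\Sigma E_A^\top)-\gamma_xd_x(\Sigma_x)-\gamma_wd_w(\Sigma_w)\}.$$
If $\Delta\succ0$, put $T=\Delta^{-1}D_\gamma=\operatorname{diag}(T_x,T_w)$. Completing the square in each block gives
$$\begin{aligned}&\|Kx\|^2+\|Aw\|^2-(\xi-\hat\xi)^\top D_\gamma(\xi-\hat\xi)\\&\qquad=\hat\xi^\top D_\gamma(T-I)\hat\xi-(\xi-T\hat\xi)^\top\Delta(\xi-T\hat\xi).\end{aligned}\tag{5}$$
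Taking expectations over couplings with $\hat\xi\sim\mathcal N(0,\hat\Sigma)$ recovers a formula from [2]:
$$\Phi(A,\gamma)=\operatorname{Tr}(D_\gamma(T-I)\hat\Sigma)\ge0,\quad\text{attained only at }\Sigma=T\hat\Sigma T.\tag{6}$$

**Lemma 3.1.** *The matrices $A^*$ and $\Sigma^*$ are unique, and both constraints (3) are active. There are $\gamma_x,\gamma_w>0$ such that, at $(A^*,\gamma)$,*
$$M\succeq0,\quad MS^*=0,\quad\Delta\succ0,\quad\Sigma^*=T\hat\Sigma T,\quad E_{A^*}(\Sigma^*+S^*)F^\top=0.\tag{7}$$
*Moreover, every $P\in\mathbb B$ with mean $\mu$ satisfies*
$$\operatorname{mse}(f^*,P)\le\bar v-\lambda_{\min}(\Delta)\,W_2^2(P,\mathcal N(\mu,\Sigma^*)).\tag{8}$$

**Proof.** The solutions form a saddle point of (4), which gives the last equation in (7). The inner maximization at $A^*$ has the Slater point $(\hat\Sigma,0)$. Hence, for some $\gamma\ge0$, every maximizer satisfies complementary slackness and maximizes
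$$\operatorname{Tr}(E_{A^*}\Sigma E_{A^*}^\top)-\gamma_xd_x(\Sigma_x)-\gamma_wd_w(\Sigma_w)-\operatorname{Tr}(MS)$$
over $\Sigma,S\succeq0$. It follows that $M\succeq0$, $MS^*=0$ and
$$\bar v=\Phi(A^*,\gamma)+\gamma_x\rho_x^2+\gamma_w\rho_w^2.$$

If $\gamma_x>0$, then $K^\top K\prec\gamma_xI$. Otherwise, take a unit eigenvector $u$ with eigenvalue at least $\gamma_x$. The coupling $x=\hat x+t\,uu^\top\hat x$ with $t\to\infty$ would give $\Phi=\infty$. So the $x$-block of (6) applies, and $\Sigma_x^*=T_x\hat\Sigma_xT_x\succ0$. If $\gamma_x=0$, then $M\succeq0$ forces $K=0$. The same alternatives hold for $w$, with $A^*$ in place of $K$. The matrices $K$ and $A^*$ cannot both vanish.

Suppose that $\gamma_w=0$. Then $A^*=0$, and $MS^*=0$ forces the first block row of $S^*$ to vanish. The normal equation becomes $\Sigma_x^*H^\top=0$, a contradiction. If $\gamma_x=0$, the second block row vanishes, and we get the contradiction $A^*\Sigma_w^*=0$. Thus both multipliers are positive. This proves (7) and the activity of the constraints.

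Every optimal gain equals $A(\Sigma^*+S^*)$, and every optimal $\Sigma$ equals $T\hat\Sigma T$. This proves uniqueness.

For (8), couple $x$ and $w$ to their nominal versions optimally and independently. Then
$$\operatorname{mse}(f^*,P)=\|E_{A^*}\mu\|^2+\mathbb E\|K(x-\mu_x)\|^2+\mathbb E\|A^*(w-\mu_w)\|^2,$$
$$\mu^\top D_\gamma\mu+\mathbb E(\xi-\mu-\hat\xi)^\top D_\gamma(\xi-\mu-\hat\xi)\le\gamma_x\rho_x^2+\gamma_w\rho_w^2.$$
Apply (5) to $\xi-\mu$, use $M\succeq0$, and note that $\mu+T\hat\xi\sim\mathcal N(\mu,\Sigma^*)$. ∎

### 3.2 A Necessary and Sufficient Condition

We begin with a two-point lower bound.

**Lemma 3.2.** *If $t\ge0$, $d_x(\Sigma_x)+t\le\rho_x^2$ and $d_w(\Sigma_w)+\sigma^2t\le\rho_w^2$, then $v\ge\ell(\Sigma)+t$.*

**Proof.** Choose a unit vector $u$ with $\|Hu\|=\sigma$, and let $\xi_0=(x_0,w_0)\sim\mathcal N(0,\Sigma)$. The laws of $\xi_0\pm\sqrt t\,Zu$ belong to $\mathbb B$ and give the same observation $F\xi_0$. The average of the two risks of any $f$ is $\mathbb E\|x_0-f(F\xi_0)\|^2+t\ge\ell(\Sigma)+t$. ∎

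**Theorem 3.3.** *Suppose that Assumption 2 holds. The following are equivalent.*

*(a) An affine estimator is minimax for (WDRE), that is, $v=\bar v$.*

*(b) $A^*=A(\Sigma^*)=\Sigma_x^*H^\top(H\Sigma_x^*H^\top+\Sigma_w^*)^{-1}$.*

*(c) $[H\ \ I_m]\,S^*=0$.*

*If they fail, put $W=A(\Sigma^*)-A^*$, $\tau=\|E_{A(\Sigma^*)}\|(\rho_x^2+\rho_w^2)^{1/2}$ and*
$$h(y)=\Big(1-\frac{\tau}{\|Wy\|}\Big)_+Wy,$$
*with $h(y)=0$ when $Wy=0$. Then $\sup_{P\in\mathbb B}\operatorname{mse}(f^*+\delta h,P)<\bar v$ for all sufficiently small $\delta>0$.*

**Proof.** **Step 1: (b) implies (c).** By (b), $E_{A^*}\Sigma^*F^\top=0$, so (7) gives $E_{A^*}S^*F^\top=0$. Since $MS^*=0$,
$$D_\gamma S^*F^\top=E_{A^*}^\top E_{A^*}S^*F^\top=0.$$
The matrix $D_\gamma$ is invertible, so (c) follows.

**Step 2: (c) implies (a).** By (c), $S^*=ZXZ^\top$ with $X\succeq0$. Put $t=\operatorname{Tr}X$. Since $E_AZ=I$ for all $A$, we have $\bar v=\ell(\Sigma^*)+t$. Also $\operatorname{Tr}S^*_{xx}=t$ and $\operatorname{Tr}S^*_{ww}\ge\sigma^2t$. Lemma 3.2 gives $v\ge\bar v$.

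**Step 3: if (b) fails, the correction is a strict improvement.** This also shows that (a) implies (b).

Let $\|\mu\|^2\le\rho_x^2+\rho_w^2$. Under $\mathcal N(\mu,\Sigma^*)$,
$$\mathbb E[x-A^*y\mid y]=Wy+E_{A(\Sigma^*)}\mu,$$
and the last term has norm at most $\tau$. Therefore
$$\mathbb E\langle x-A^*y,h(y)\rangle\ge\mathbb E\big[\|h(y)\|(\|Wy\|-\tau)\big]=\mathbb E\|h(y)\|^2>0.\tag{9}$$
Positivity holds because $W\ne0$ and $y$ has a positive density.

Suppose the assertion is false. Then there are $\delta_k\downarrow0$ and $P_k\in\mathbb B$ with $\operatorname{mse}(f^*+\delta_kh,P_k)\ge\bar v-\delta_k^2$. Second moments are bounded on $\mathbb B$, so uniformly in $P\in\mathbb B$,
$$\operatorname{mse}(f^*+\delta h,P)=\operatorname{mse}(f^*,P)-2\delta\,\mathbb E_P\langle x-A^*y,h(y)\rangle+O(\delta^2).$$
Since $\operatorname{mse}(f^*,P_k)\le\bar v$, we obtain
$$\operatorname{mse}(f^*,P_k)\to\bar v,\qquad\limsup_k\mathbb E_{P_k}\langle x-A^*y,h(y)\rangle\le0.$$
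Along a subsequence, the means of $P_k$ converge to some $\mu$ with $\|\mu\|^2\le\rho_x^2+\rho_w^2$. By (8), $P_k\to\mathcal N(\mu,\Sigma^*)$ in $W_2$ along it. The integrand is continuous with quadratic growth, so its expectations converge. This contradicts (9). ∎

**Remark.** Condition (c) can be read off any optimal solution of the SDP in [3, Theorem 4.2]. By Lemmas 2.1 and 3.1, a saddle point exists if and only if $S^*=0$. Minimaxity of $f^*$ requires only that the shift does not reach the observation.

### 3.3 The Radii at Which the Linear Estimator Is Minimax

**Theorem 3.4.** *Fix $H\neq0$ and $\hat\Sigma\succ0$. There is a finite, possibly empty set $\mathcal R\subset\mathbb R_+^2$ with the following property. For all $\rho_x,\rho_w>0$, an affine estimator is minimax if and only if one of these mutually exclusive conditions holds:*

*(i) (WDRE) has a saddle point;*

*(ii) $(\rho_x^2,\rho_w^2)=(a+t,\ b+\sigma^2t)$ for some $(a,b)\in\mathcal R$ and $t>0$.*

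*If $\operatorname{Null}(H)\ne\{0\}$, then $\mathcal R$ is empty. Along each curve in (ii), $A^*$ and $v-t$ are constant.*

**Proof.** **Step 1: necessary conditions.** Suppose that $v=\bar v$ and there is no saddle point. By Theorem 3.3, $S^*=ZXZ^\top$, and $X\ne0$. The matrix
$$Z^\top MZ=(\gamma_x-1)I+\gamma_wH^\top H\tag{10}$$
is positive semidefinite and annihilates $X$. Hence
$$\gamma_x+\sigma^2\gamma_w=1,\qquad H^\top HX=\sigma^2X.\tag{11}$$
For a unit vector $u\in\operatorname{Range}(X)$, the equation $MZu=0$ reads, with $A=A^*$,
$$K^\top u=\gamma_xu,\qquad A^\top u=\gamma_wHu.\tag{12}$$
Thus $\gamma_x^2\le\|K\|^2<\gamma_x$. So $\gamma_x<1$, and (11) forces $\sigma>0$. This proves the theorem when $\sigma=0$. Assume $\sigma>0$ from now on.

**Step 2: a family independent of the radii.** For $0<\theta<1$, let $\gamma=\gamma(\theta)=(\theta,(1-\theta)/\sigma^2)$. The set $\{A:\Delta\succ0\}$ is open, convex and bounded, and it contains $(1-\theta)H^\dagger$. By (6), $\Phi(\cdot,\gamma)$ tends to infinity at its boundary.

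Fix $A$ in this set, and let $\Sigma=T\hat\Sigma T$. The quadratic function
$$A'\mapsto\operatorname{Tr}(E_{A'}\Sigma E_{A'}^\top)-\gamma_xd_x(\Sigma_x)-\gamma_wd_w(\Sigma_w)$$
is strongly convex, lies below $\Phi(\cdot,\gamma)$ and touches it at $A$. So $\Phi$ has gradient $-2E_A\Sigma F^\top$ and a positive definite Hessian in $A$.

Consequently $\Phi(\cdot,\gamma(\theta))$ has exactly one critical point $A_\theta$ in this set, characterized by $A=A(T\hat\Sigma T)$. Since $\Phi$ is rational in $(A,\theta)$, the implicit function theorem shows that $A_\theta$ is real analytic on $(0,1)$. Let $\Sigma_\theta$ and $M_\theta$ be the corresponding matrices, and define
$$\Theta=\{\theta:M_\theta\succeq0\},\qquad\mathcal R=\{(d_x(\Sigma_{\theta,x}),d_w(\Sigma_{\theta,w})):\theta\in\Theta\}.$$

In the situation of Step 1, Theorem 3.3(b) gives $A^*=A_\theta$ and $\Sigma^*=\Sigma_\theta$ with $\theta=\gamma_x\in\Theta$. The active constraints and (11) then give (ii), with $t=\operatorname{Tr}X$.

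Conversely, suppose that (ii) holds with parameter $\theta\in\Theta$. For all $(\Sigma,S)\in\mathcal C$, the inequality $M_\theta\succeq0$ and Lemma 3.2 give
$$\operatorname{Tr}(E_{A_\theta}(\Sigma+S)E_{A_\theta}^\top)\le\Phi(A_\theta,\gamma)+\gamma_x\rho_x^2+\gamma_w\rho_w^2=\ell(\Sigma_\theta)+t\le v.$$
Thus $A^*=A_\theta$ and $v=\bar v=\ell(\Sigma_\theta)+t$. For $S=0$, equality in the first inequality would require both $\Sigma=\Sigma_\theta$ and $d_x(\Sigma_x)=\rho_x^2$. This is impossible for $t>0$, so $\underline v<\bar v$.

**Step 3: $\Theta$ is finite.** Fix a unit vector $u$ with $H^\top Hu=\sigma^2u$, and put $u'=Hu/\sigma$. If $\theta\in\Theta$, then (10) gives $(Zu)^\top M_\theta Zu=0$. Hence $M_\theta Zu=0$, and $A_\theta$ satisfies (12). Equations (12) are analytic in $\theta$. It therefore suffices to show that they fail for all $\theta$ near $0$ and near $1$.

Write $\Sigma=\Sigma_\theta$. Let $p,q,\hat p,\hat q$ be the square roots of the traces of $\Sigma_x,\Sigma_w,\hat\Sigma_x,\hat\Sigma_w$. Using the gain $(1-\theta)H^\dagger$ gives
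$$\ell(\Sigma)\le\theta^2p^2+(1-\theta)^2q^2/\sigma^2.\tag{13}$$
We also have $0\le\Phi(A_\theta,\gamma)=\ell(\Sigma)-\gamma_xd_x(\Sigma_x)-\gamma_wd_w(\Sigma_w)$. With (1), this yields
$$\theta\big[(p-\hat p)^2-\theta p^2\big]+\frac{1-\theta}{\sigma^2}\big[(q-\hat q)^2-(1-\theta)q^2\big]\le0.$$
The two brackets are at least $-\theta\hat p^2/(1-\theta)$ and $-(1-\theta)\hat q^2/\theta$, respectively. Therefore
$$p^2=O(\theta^{-2})\ \text{ as }\theta\to0,\qquad q^2=O((1-\theta)^{-2})\ \text{ as }\theta\to1.\tag{14}$$

Now suppose that (12) holds. Then $\|Ku\|\ge u^\top Ku=\theta$ and $\|A_\theta u'\|\ge u^\top A_\theta u'=\sigma\gamma_w$. It follows that $u^\top T_x^{-1}u\le1-\theta$ and $u'^\top T_w^{-1}u'\le\theta$. For $B\succ0$ and a unit vector $e$, we have $\|Be\|\ge e^\top Be\ge(e^\top B^{-1}e)^{-1}$. Hence
$$u^\top\Sigma_xu\ge\frac{\lambda_{\min}(\hat\Sigma_x)}{(1-\theta)^2},\qquad u'^\top\Sigma_wu'\ge\frac{\lambda_{\min}(\hat\Sigma_w)}{\theta^2}.$$
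Multiply the normal equation $K\Sigma_xH^\top=A_\theta\Sigma_w$ by $u^\top$ on the left and $Hu$ on the right. By (12),
$$\theta\sigma^2\,u^\top\Sigma_xu=(1-\theta)\,u'^\top\Sigma_wu'.$$
Combining the last two displays gives
$$p^2\ge\frac{(1-\theta)\lambda_{\min}(\hat\Sigma_w)}{\sigma^2\theta^3},\qquad q^2\ge\frac{\theta\sigma^2\lambda_{\min}(\hat\Sigma_x)}{(1-\theta)^3}.$$
These bounds contradict (14) near both endpoints. ∎

## 4 The Approximate Optimality of the Robust Linear Estimator

We now bound how much a nonlinear estimator can gain, using only Assumption 1. As in [7, 8], we bound the minimax risk below by a Bayes risk. The natural prior $\mathcal N(0,\Sigma^*+S^*)$ need not be a mixture of members of $\mathbb B$. We instead correlate the parameter and the noise through shared random signs, arranged so that both constraints hold for every value of the signs.

### 4.1 A Lower Bound from Shared Random Signs

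Let $\beta(s)$ be the minimum mean square error of a uniform sign $\epsilon$ given $\sqrt s\,\epsilon+z$, where $z\sim\mathcal N(0,1)$ is independent of $\epsilon$. Put
$$\phi(s)=(1+s/2)^2\beta(s)-\tfrac12(1+s/2).$$

**Lemma 4.1.** *For $s\ge0$, $\beta(s)\ge\frac{12}{13}e^{-13s/18}$. In particular, $\phi(1/2)\ge3/8$ and $\phi(1)\ge0.255$.*

**Proof.** The observation $Y$ has density $e^{-s/2}\cosh(\sqrt sY)$ relative to $\mathcal N(0,1)$, and the posterior variance is $\operatorname{sech}^2(\sqrt sY)$. So $\beta(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sz)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{sech}(\sqrt sz)\ge\frac{(\mathbb Ee^{-5z^2/16})^2}{\mathbb E[e^{-5z^2/8}\cosh(\sqrt sz)]}=\frac{8/13}{(2/3)e^{2s/9}}.$$
This proves the bound. It gives $\beta(1/2)>0.64$ and $\beta(1)>0.448$, which imply the last two claims. ∎

Let $L\in\mathbb R^{(n+m)\times r}$, and suppose that $(\Sigma,2LL^\top)\in\mathcal C$ and $\Sigma_w\succ0$. Define
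$$\Sigma_y=F\Sigma F^\top,\qquad G=\Sigma_y^{-1/2}FL,\qquad J=G^\top G,\qquad A_0=A(\Sigma+LL^\top),$$
$$Q_x=L_x^\top L_x,\qquad Q_w=L_w^\top L_w,\qquad U=L^\top E_{A_0}^\top E_{A_0}L.$$

**Lemma 4.2.** *For $c>0$,*
$$\ell(\Sigma+cLL^\top)=\ell(\Sigma)+c\operatorname{Tr}[U(I+J)^2(I+cJ)^{-1}].\tag{15}$$
*Moreover, let $V\in\mathbb R^{r\times k}$ have columns $V_j$, and let $s_1,\dots,s_k>0$. Suppose that $V^\top Q_xV$ and $V^\top Q_wV$ are diagonal, and that*
$$VV^\top\preceq2I,\qquad V^\top J(I+J)^{-1}V\preceq\operatorname{diag}\Big(\frac{2s_j}{2+s_j}\Big).\tag{16}$$
*Then*
$$v\ge\ell(\Sigma)+\operatorname{Tr}[U(I+J)]+\sum_j\phi(s_j)V_j^\top UV_j.\tag{17}$$

**Proof.** **Step 1: a formula for Bayes risks.** Let $\xi=\xi_0+L\eta$, where $\xi_0=(x_0,w_0)\sim\mathcal N(0,\Sigma)$ and $\eta$ is centered, square integrable and independent of $\xi_0$. The whitened observation is
$$Y=\Sigma_y^{-1/2}y=G\eta+z,\qquad z=\Sigma_y^{-1/2}F\xi_0\sim\mathcal N(0,I).$$
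The residual $e_0=E_{A(\Sigma)}\xi_0$ is independent of $(\eta,z)$. Put
$$\zeta=\eta-G^\top z=(I+J)\eta-G^\top Y,\qquad B=E_{A(\Sigma)}L(I+J)^{-1}.$$
With $A_1=A(\Sigma)+BG^\top\Sigma_y^{-1/2}$, we have
$$x=A_1y+e_0+B\zeta,\qquad E_{A_1}L=B.$$
If $\eta\sim\mathcal N(0,I)$, then $\zeta$ is independent of $Y$. Hence $A_1=A_0$ and $U=B^\top B$. For any law of $\eta$, the Bayes risk is therefore
$$\ell(\Sigma)+\operatorname{Tr}[U\,\mathbb E\operatorname{Cov}(\zeta\mid Y)].\tag{18}$$
For $\eta\sim\mathcal N(0,cI)$, we have $\operatorname{Cov}(\eta\mid Y)=c(I+cJ)^{-1}$. This gives (15).

**Step 2: the prior.** Take a uniform $\epsilon\in\{\pm1\}^k$ and $g_x,g_w\sim\mathcal N(0,2I-VV^\top)$, with $\xi_0,\epsilon,g_x,g_w$ independent. Set
$$x=x_0+L_x(V\epsilon+g_x),\qquad w=w_0+L_w(V\epsilon+g_w).$$
Given $\epsilon$, these vectors are independent. Since $V^\top Q_xV$ is diagonal,
$$\mathbb E[\|L_x(V\epsilon+g_x)\|^2\mid\epsilon]=2\operatorname{Tr}Q_x,$$
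and likewise for $w$. By (2), every conditional law belongs to $\mathbb B$. So $v$ is at least the Bayes risk of this mixture.

Revealing $(g_x-g_w)/2$ to the estimator can only decrease that risk. This vector is independent of $g=(g_x+g_w)/2\sim\mathcal N(0,I-\frac12VV^\top)$, and it contributes only a known translation. Thus $v$ is at least (18) with $\eta=V\epsilon+g$. For this choice,
$$\operatorname{Cov}\zeta=I+J+\tfrac12VV^\top.\tag{19}$$

**Step 3: comparison with scalar channels.** Put $C=GV$ and $\omega=Gg+z$, so that $Y=C\epsilon+\omega$. Then
$$\Omega:=\operatorname{Cov}\omega=I+GG^\top-\tfrac12CC^\top\succ0,\qquad\operatorname{Cov}(g-G^\top z,\omega)=-\tfrac12VC^\top.$$
Consequently
$$\mathbb E[\zeta\mid Y]=V\,\mathbb E[\epsilon-\tfrac12C^\top\Omega^{-1}\omega\mid Y].\tag{20}$$

Let $\Lambda=\operatorname{diag}(s_j)$. The second condition in (16) says that $C^\top(I+GG^\top)^{-1}C\preceq(\frac12I+\Lambda^{-1})^{-1}$. By Schur complements, $C\Lambda^{-1}C^\top\preceq\Omega$. Since (20) depends only on the law of $(\epsilon,\omega)$, we may write
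$$\omega=C\Lambda^{-1/2}z'+\omega',$$
where $z'\sim\mathcal N(0,I_k)$, $\omega'$ is centered Gaussian, and $\epsilon,z',\omega'$ are independent. Put
$$Y'=\epsilon+\Lambda^{-1/2}z',\qquad\chi=\epsilon-\tfrac12\Lambda^{1/2}z'.$$
Then $\mathbb E[\chi\mid\epsilon,\omega]=\epsilon-\frac12C^\top\Omega^{-1}\omega$, so (20) equals $V\,\mathbb E[\chi\mid Y]$. Since $Y=CY'+\omega'$, Jensen's inequality gives
$$\operatorname{Cov}\mathbb E[\chi\mid Y]\preceq\operatorname{Cov}\mathbb E[\chi\mid Y',\omega']=\operatorname{Cov}\mathbb E[\chi\mid Y'].$$
The last matrix is diagonal. As $\chi_j=(1+s_j/2)\epsilon_j-(s_j/2)Y'_j$, its $j$th entry is
$$1+s_j/4-(1+s_j/2)^2\beta(s_j)=\tfrac12-\phi(s_j).$$
By (19) and the law of total covariance,
$$\mathbb E\operatorname{Cov}(\zeta\mid Y)\succeq I+J+\sum_j\phi(s_j)V_jV_j^\top.$$
Substituting into (18) proves (17). ∎

### 4.2 The Approximation Ratio

Lemma 4.2 requires directions that are orthogonal for two quadratic forms at once. The next lemma finds such directions while keeping half of a trace.

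**Lemma 4.3.** *Let $U'\succeq0$ and $N'$ be symmetric $r\times r$ matrices. There is a matrix $O$ with orthonormal columns such that $O^\top U'O$ and $O^\top N'O$ are diagonal and $\operatorname{Tr}(O^\top U'O)\ge\frac12\operatorname{Tr}U'$.*

**Proof.** Start with $\mathcal E_1=\mathbb R^r$. While $\mathcal E_j\ne\{0\}$, let $o_j$ maximize $o^\top U'o$ over unit vectors in $\mathcal E_j$, and put $\mathcal E_{j+1}=\mathcal E_j\cap\{o_j,N'o_j\}^\perp$. Later vectors are orthogonal to $o_j$ and $N'o_j$ by construction, and to $U'o_j$ by maximality.

The codimension of $\mathcal E_j$ is at most $2j-2$. By the Courant–Fischer theorem, $o_j^\top U'o_j\ge\lambda_{2j-1}$ whenever $2j-1\le r$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $U'$. Finally, $\lambda_1+\lambda_3+\cdots\ge\frac12\operatorname{Tr}U'$. ∎

Call the model *diagonal* if $H$, $\hat\Sigma_x$ and $\hat\Sigma_w$ are all diagonal in suitable orthonormal bases of $\mathbb R^n$ and $\mathbb R^m$, where $H$ may be rectangular. By the singular value decomposition, this holds for every $H$ when both nominal covariances are multiples of the identity.

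**Theorem 4.4.** *Suppose that Assumption 1 holds. Then*
$$v\le\bar v\le\tfrac{16}{11}\,v.$$
*If the model is diagonal or $\min\{n,m\}=1$, then $\bar v\le\frac87v$.*

**Proof.** It suffices to bound $\ell(\Sigma+S)$ for pairs $(\Sigma,S)\in\mathcal C$ such that
$$\Sigma_w\succ0,\qquad a:=\rho_x^2-d_x(\Sigma_x)>0,\qquad b:=\rho_w^2-d_w(\Sigma_w)>0.$$
Indeed, $(\operatorname{diag}(\hat\Sigma_x,\hat\Sigma_w+\delta I),0)$ is such a pair for small $\delta>0$. So are its proper convex combinations with a maximizer of (4), and their values approach $\bar v$ by concavity.

**Step 1: optimization with half of the remaining budgets.** Let $S_0=LL^\top$ maximize $\ell(\Sigma+S')$ over
$$\mathcal S=\{S'\succeq0:\operatorname{Tr}S'_{xx}\le a/2,\ \operatorname{Tr}S'_{ww}\le b/2\}.$$
Then $(\Sigma,2LL^\top)\in\mathcal C$, and we use the notation of Lemma 4.2.

Since $\Sigma_y\succ0$, the objective is differentiable at $S_0$, with gradient $E_{A_0}^\top E_{A_0}$. Hence $S_0$ also maximizes the linear function $\operatorname{Tr}(E_{A_0}S'E_{A_0}^\top)$ on $\mathcal S$, with value $\operatorname{Tr}U$. Using $S/2\in\mathcal S$ and (15), we get
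$$\begin{aligned}\ell(\Sigma+S)&\le\operatorname{Tr}(E_{A_0}\Sigma E_{A_0}^\top)+2\operatorname{Tr}U\\&=\ell(\Sigma+S_0)+\operatorname{Tr}U=\ell(\Sigma)+\operatorname{Tr}[U(2I+J)].\end{aligned}\tag{21}$$
Slater's condition for this linear problem gives multipliers $\alpha=(\alpha_x,\alpha_w)\ge0$ with $(D_\alpha-E_{A_0}^\top E_{A_0})S_0=0$. Thus
$$U=\alpha_xQ_x+\alpha_wQ_w.$$
If $\alpha=0$, then (21) gives $\ell(\Sigma+S)\le\ell(\Sigma)\le v$, and we are done. Otherwise $Q_x$ and $Q_w$ are linear combinations of $U$ and $N=\alpha_wQ_x-\alpha_xQ_w$.

**Step 2: the general bound.** Define
$$\varrho(\lambda)=\min\Big\{2,\frac{2(1+\lambda)}{5\lambda}\Big\},\qquad\varrho(0)=2,\qquad R=\varrho(J).$$
Apply Lemma 4.3 to $R^{1/2}UR^{1/2}$ and $R^{1/2}NR^{1/2}$, and put $V=R^{1/2}O$. Then $V^\top Q_xV$ and $V^\top Q_wV$ are diagonal, and
$$VV^\top\preceq R\preceq2I,\qquad V^\top J(I+J)^{-1}V\preceq\tfrac25I,\qquad\operatorname{Tr}(V^\top UV)\ge\tfrac12\operatorname{Tr}(UR).$$
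So (16) holds with all $s_j=1/2$. Lemmas 4.1 and 4.2 give
$$v\ge\ell(\Sigma)+\operatorname{Tr}\big[U(I+J+\tfrac3{16}R)\big].\tag{22}$$
For every $\lambda\ge0$ we have $5\lambda+3\varrho(\lambda)\ge6$. This is clear if $\varrho(\lambda)=2$. Otherwise the left side equals $5\lambda+\frac6{5\lambda}+\frac65\ge2\sqrt6+\frac65>6$. Hence
$$I+J+\tfrac3{16}R\succeq\tfrac{11}{16}(2I+J).$$
Now (21) and (22) give $v\ge\frac{11}{16}\ell(\Sigma+S)$.

**Step 3: reduction in the special cases.** By (2), moving a block diagonal positive semidefinite summand from $S$ to $\Sigma$ preserves feasibility and the sum $\Sigma+S$. We use this to arrange that $S=2LL^\top$, for a new $L$ whose matrices $Q_x,Q_w,J$ are diagonal.

If $\min\{n,m\}=1$, a Schur complement writes $S$ as a positive semidefinite matrix of rank at most one plus such a summand. So $L$ can be taken to have one column.

If the model is diagonal, first average $(\Sigma,S)$ over the sign changes $(x_i,w_i)\mapsto-(x_i,w_i)$, omitting coordinates that do not exist. These changes leave $\mathcal C$ and $\ell$ invariant. By convexity and concavity, the average is feasible and has no smaller value. Now $\Sigma$ is diagonal and $S$ is a direct sum over the coordinate pairs. Apply the Schur complement decomposition to each pair, and move unpaired diagonal entries to $\Sigma$. The columns of $L$ are then supported on distinct pairs, as required.

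**Step 4: the bound $8/7$.** For each $j$, write $\lambda=2J_{jj}$. Apply Lemma 4.2 with a diagonal $V$ and
$$(s_j,V_{jj}^2)=\begin{cases}(\lambda,\ 2),&\lambda\le1,\\ \big(1,\ \frac{2(2+\lambda)}{3\lambda}\big),&\lambda>1.\end{cases}$$
When $\lambda=0$, let $s_j\downarrow0$. These choices satisfy (16). Divide the coefficient of $U_{jj}\ge0$ in (17) by its coefficient in (15) with $c=2$. The quotient is
$$(1+\lambda)\beta(\lambda)\quad(\lambda\le1),\qquad\frac{1+\lambda}{2+\lambda}\Big(1+\frac{4\phi(1)}{3\lambda}\Big)\quad(\lambda>1).$$
The first expression is at least $\frac{12}{13}(1+\lambda)e^{-13\lambda/18}$. This function is log-concave and exceeds $7/8$ at $0$ and $1$, hence on $[0,1]$. The second expression is at least
$$\frac{(1+\lambda)(\lambda+0.34)}{\lambda(2+\lambda)}=\frac78+\frac{(\lambda-1.64)^2+0.0304}{8\lambda(2+\lambda)}>\frac78.$$
Thus $v\ge\frac78\ell(\Sigma+S)$. ∎

## 5 Examples

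### 5.1 Denoising

Let $H=I_n$ and $\hat\Sigma\succ0$. If $\theta\in\Theta$, then (12) holds for every $u$. Hence $A_\theta=(1-\theta)I$, $T_x=(1-\theta)^{-1}I$ and $T_w=\theta^{-1}I$. With $\kappa=\theta/(1-\theta)$, the normal equation becomes $\hat\Sigma_w=\kappa^3\hat\Sigma_x$. Conversely, this relation gives $A_\theta=(1-\theta)I$ and
$$M_\theta=\theta(1-\theta)\begin{bmatrix}I&I\\I&I\end{bmatrix}\succeq0.$$

So if the nominal covariances are not proportional, an affine estimator is minimax exactly when a saddle point exists. If $\hat\Sigma_w=\kappa^3\hat\Sigma_x$, there is exactly one additional curve,
$$\rho_x^2-\kappa^2\operatorname{Tr}\hat\Sigma_x=\rho_w^2-\kappa\operatorname{Tr}\hat\Sigma_x>0.$$
On this curve, $y/(1+\kappa)$ is minimax and $v=\rho_x^2+\kappa\operatorname{Tr}\hat\Sigma_x$.

In the scalar case with unit variances, a saddle point exists exactly when $\rho_x\rho_w\le1$ [3, Section 3.3]. An affine estimator is therefore minimax if and only if
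$$\rho_x\rho_w\le1\quad\text{or}\quad\rho_x=\rho_w.$$
The counterexample in [3] has $\rho_x=\rho_w=2$ and $\underline v=9/2$. Its minimax risk is exactly $5$, attained by $y/2$. For all nearby unequal radii, every affine estimator is strictly suboptimal.

### 5.2 Large Radii

Let $\sigma>0$ and $\hat\Sigma\succ0$. Lemma 3.2 gives the first bound below, and (1) and (13), optimized over $\theta$, give the second:
$$v\ge\min\{\rho_x^2,\rho_w^2/\sigma^2\},\qquad\underline v\le\Big(\frac1{(\rho_x+\hat p)^2}+\frac{\sigma^2}{(\rho_w+\hat q)^2}\Big)^{-1}.$$
Suppose that both radii grow at a fixed ratio. Then eventually $\underline v<v$, so there is no saddle point. If $\rho_w/\rho_x\ne\sigma$, the radii also eventually avoid all the curves of Theorem 3.4. From then on, a nonlinear estimator strictly improves on every affine one.

In every model, $S\preceq2\operatorname{diag}(S_{xx},S_{ww})$ and (2) give $\bar v\le2\underline v$. If $\rho_w=\sigma\rho_x\to\infty$, the bounds above show that $v/\underline v\to2$. Thus no constant below $2$ can be obtained from the maximin lower bound.

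## 6 Conclusion

For positive definite nominal covariances, the robust linear estimator is minimax exactly when the least favorable mean shift is unobservable. This happens in the saddle point region and on finitely many further curves of radii. Everywhere else, a soft-thresholding correction lowers the worst-case risk. For all positive semidefinite nominal covariances, the SDP of [3] determines the minimax risk within a factor $16/11$. We do not claim that the constants $16/11$ and $8/7$ are sharp. The exact value of $v$ when $v<\bar v$, and the exactness criterion for singular nominal covariances, remain open.
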